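# Global Multi-Task Control by Bias Modulation and Its Cost in Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a recurrent neural controller that changes task only through its bias vector can work from every initial state. We consider the smooth ReLU architecture of Casti, Baggio, Zampieri, and Pasqualetti, whose analysis concerns its linearizations. We show that any finite set of distinct, minimal, strictly proper linear plants is globally asymptotically stabilized by one such network, with one bias vector per plant. For every large $\omega$, our network has weight matrices of norm at most $\omega$ and $O(\log\omega)$ neurons, and its linearizations approximate prescribed stabilizing controllers with squared $\mathcal H_2$ error $O(1/\omega)$. A closed-loop state of large norm $R$ peaks at no more than $R^{1+O(1/\omega)}$. We then give two lower bounds, which hold for any number of neurons whenever two of the plants have a parity conflict at a positive real frequency. First, a peak of $R^{1+\Omega(1/\omega)}$ is unavoidable, so the construction is order-optimal and global exponential stability is impossible. Second, for almost all weights and all biases, some task has an exponentially diverging trajectory.

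## I. Introduction

A controller that is reused across tasks inherits whatever state the previous task left behind. Its behavior far from equilibrium thus matters as much as its linearization. Casti, Baggio, Zampieri, and Pasqualetti [1] proposed a neural controller whose weights are shared by all tasks and whose bias vector selects the task. The bias moves the equilibrium, and with it the linearized dynamics, which can be fitted to a set of desired controllers. Their upper and lower bounds measure the quality of this local fit.

In this paper we determine how far such a local guarantee can be extended. The difficulty is that a change of bias alters the vector field by a bounded amount. At large amplitude the network is therefore nearly the same controller in every task, even when the tasks call for opposite actions, as $\dot y=y+u$ and $\dot y=y-u$ do. We show that the network can nevertheless amplify its bias until it matches the size of the state. From a state of norm $R$, with weights of norm $\omega$, this takes a time of order $(\log R)/\omega$. The state grows meanwhile, and we prove that for conflicting tasks no design avoids this growth.

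**Related Work.** The closest work is [1], from which we take the architecture and the approximation cost. Bias modulation is also studied in [2], [3]. The approximation theorems of [2] hold on compact sets and finite horizons, and do not give closed-loop stability. Stability conditions for a neural controller and a single plant appear in [4].

Two plants admit a common linear stabilizer exactly when a parity condition holds on the real axis [5], [6]. For three plants, real-axis conditions no longer suffice [7]. Parity obstructions can be bypassed by periodic controllers [8], oscillating adaptive gains [9], and switching based on model residuals [10], [11]. These designs use clocks, unbounded gains, or discontinuities, whereas the controller of [1] is autonomous, smooth, and globally Lipschitz.

We borrow the bank of residuals from supervisory control [10], the reduction to one input from [12], and the use of innovations to assign a linearization from the Youla parametrization [13]. The degree theory in our lower bounds is classical [14]. The overshoot studied here differs from high-gain peaking [15]: it is superlinear in the initial state, and larger gains reduce its exponent.

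**Paper contribution.** We prove three results. First, we construct a globally stabilizing network for any finite set of distinct minimal plants. It has overshoot exponent $1+O(1/\omega)$, and it makes the cost of [1] as small as $O(1/\omega)$. Second, for plants with a parity conflict at a positive frequency, we show that every network has exponent $1+\Omega(1/\omega)$. Third, for the same plants, we show that the weights of globally stabilizing networks lie in a proper algebraic set. To our knowledge, neither global stabilizability nor these limitations were known for this architecture.

**Paper organization.** Section II formulates the problem. Section III builds the controller. Section IV proves the upper and lower bounds, and Section V lists open questions.

## II. Problem setup and preliminary notions

Consider $M\ge2$ controllable and observable plants
$$\dot\zeta=A_i\zeta+B_iu,\qquad y=C_i\zeta,\qquad i=1,\dots,M,\tag{1}$$
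with $u\in\mathbb R^m$, $y\in\mathbb R^p$, and distinct transfer matrices $P_i$. Their orders may differ. In task $i$, plant $i$ is connected to the neural controller
$$\dot x=-x+\Phi(Wx+d_i)+By,\qquad u=Cx,\tag{2}$$
where $x\in\mathbb R^N$ and $\Phi$ applies $\phi(a)=\ln(1+e^a)$ to each entry. Note that $u$ and $y$ denote the input and output of the plant. We use Euclidean and spectral norms. The *size* of the controller is $\max\{\|W\|,\|B\|,\|C\|\}$. The biases $d_i$ are unrestricted.

Let $\chi=(\zeta,x)$. The controller is *globally stabilizing* if each task has a globally attractive equilibrium with $\zeta=0$, $u=0$, and a Hurwitz Jacobian. We write $\Sigma_i^{\rm L}$ for the transfer matrix of (2) linearized there. The *peak* and the *overshoot exponent* are
$$\mathcal P(R)=\max_i\ \sup_{|\chi(0)|\le R}\ \sup_{t\ge0}|\chi(t)|,\qquad \kappa=\limsup_{R\to\infty}\frac{\ln\mathcal P(R)}{\ln R}.$$
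Global exponential stability of all tasks implies $\kappa=1$. Our problem is to determine
$$\kappa^*(\omega)=\inf\{\kappa:\ \text{(2) is globally stabilizing and has size at most }\omega\},\tag{3}$$
where $N$ is free.

Let $P_i=Y_iU_i^{-1}$ be a right coprime polynomial factorization with $\det U_i$ monic. Plants $i$ and $j$ have a *conflict* at $\lambda_0>0$ if
$$\begin{bmatrix}U_i(\lambda_0)\\Y_i(\lambda_0)\end{bmatrix}=\begin{bmatrix}U_j(\lambda_0)\\Y_j(\lambda_0)\end{bmatrix}G\quad\text{for some }G\text{ with }\det G<0.\tag{4}$$
This is the classical parity obstruction to a common linear stabilizer [6]. Only our lower bounds assume a conflict.

*Remark 1.* The plants $\pm1/(s-1)$ have a conflict at $1$. The inverted pendulum of [1] conflicts, at its unstable pole, with the same pendulum with reversed actuator. The bicycle of [1] at speed $v_0$ has transfer function proportional to $v_0(4.8s+8v_0)/(s^2-9.8)$. Riding it at speeds $v_0$ and $-v_0$ gives a conflict at $\sqrt{9.8}$ whenever $0<v_0<1.87$. $\square$

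Let $\psi(a)=\phi(a)+\phi(-a)$. This function is even, $\psi'(a)=\tanh(a/2)$, and $0\le\psi(a)-|a|\le2\ln2$. Define the smooth saturation
$$\operatorname{sat}(a,q)=\tfrac12\big[\psi(a+q)-\psi(a-q)\big].$$
It satisfies
$$|\operatorname{sat}(a,q)|\le\min\{|a|,|q|\},\qquad \big|\operatorname{sat}(a,q)-\operatorname{sgn}(a)\min\{|a|,q\}\big|\le\ln2\ \text{ if }q\ge0.\tag{5}$$
Its derivative in $a$ tends to $1$ as $q\to\infty$ and to $0$ as $q\to0$, uniformly for bounded $a$.

We will design controllers of the form
$$\dot z=A_0z+B_0y+E\,\Phi(Vz+b_i),\qquad u=C_0z.\tag{6}$$

**Theorem II.1 (Realization of (6)).** *There is a controller (2), with $N=\dim b_i+2\dim z$, that in suitable linear coordinates consists of (6) and a stable linear filter. The filter is driven by a Lipschitz function of $(z,y)$ and does not affect $z$ or $u$. If $B_0,C_0,E$ have norm $O(1)$ and $A_0,V$ have norm $O(\gamma)$, with $\gamma\ge1$, then the size is $O(\gamma)$.*

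*Proof.* Let $\Pi=[E\ \ I\ \ {-I}]$ and
$$W=\begin{bmatrix}V\\A_0+I\\-A_0-I\end{bmatrix}\Pi,\quad d_i=\begin{bmatrix}b_i\\0\\0\end{bmatrix},\quad B=\begin{bmatrix}0\\B_0\\0\end{bmatrix},\quad C=C_0\Pi.$$
Since $\phi(a)-\phi(-a)=a$, the vector $z=\Pi x$ obeys (6). The orthogonal projection of $x$ onto $\ker\Pi$ is the filter, and its state matrix is $-I$. ∎

Global stabilization, the overshoot exponent, and the linearized transfer matrices thus pass from (6) to (2).

## III. Amplification-based multi-task control

The controller passes one stabilizing feedback per plant through a saturation of adjustable level, which we call a gate. Control activity opens gate $j$, and evidence against model $j$ closes it. We arrange that, for every wrong model, the evidence is at least as large as the activity. Only the correct gate then receives positive feedback, and the bias starts its growth.

The first lemma makes all control activity informative. We write $\partial=d/dt$.

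**Lemma III.1 (An informative scalar input).** *There are matrices $\Theta_u,\Theta_y$, a vector $b$, and a monic nonconstant polynomial $\pi$ with the following property. Connect plant $i$ to*
$$\dot u=\Theta_uu+\Theta_yy+b\mu,\qquad \pi(\partial)\mu=v,\tag{7}$$
*and let $w=(\mu,u,y)$. The resulting system $\dot\xi=\mathcal A_i\xi+\mathcal B_iv$ is controllable. Moreover, there are polynomial matrices $T_j$ and polynomial rows $S_{jl}$, $j\ne l$, such that for every $i$ the smooth trajectories of system $i$ satisfy*
$$T_i(\partial)w=\xi,\qquad S_{il}(\partial)w=0,\qquad S_{ji}(\partial)w=v\qquad(j,l\ne i).\tag{8}$$

*Proof.* The system with state $(\zeta,u)$, input $\dot u$, and output $(u,y)$ is minimal. Almost every static output feedback makes the state matrix of a minimal system cyclic, and the system is then controllable from almost every input direction [12]. The transfer matrix from an input added to $\dot u$ to $(u,y)$ is
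$$\begin{bmatrix}I\\P_i\end{bmatrix}(sI-\Theta_u-\Theta_yP_i)^{-1},$$
which determines $P_i$. Hence a generic choice of $\Theta_u,\Theta_y,b$ gives $M$ systems that are controllable from $\mu$ and have distinct transfer matrices. Appending $\pi(\partial)\mu=v$ preserves controllability, since it amounts to adding integrators and a state feedback. Observability of (1) gives $T_i$.

For $j\ne l$, choose an entry $o$ of $(u,y)$ whose transfer functions $\mathsf n_j/\mathsf d_j$ and $\mathsf n_l/\mathsf d_l$ from $\mu$ differ. Here $\mathsf d_j,\mathsf d_l$ are the characteristic polynomials of the $(\zeta,u)$ dynamics. Let $\pi_{jl}=\mathsf d_j\mathsf n_l-\mathsf d_l\mathsf n_j\ne0$, and let $\pi$ be a monic nonconstant common multiple of all the $\pi_{jl}$. Define
$$S_{jl}(\partial)w=\Big(\frac{\pi\,\mathsf d_l}{\pi_{jl}}\Big)(\partial)\,\big[\mathsf d_j(\partial)o-\mathsf n_j(\partial)\mu\big].$$
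The bracket vanishes in system $j$. In system $l$ we have $\mathsf d_l(\partial)o=\mathsf n_l(\partial)\mu$, so the expression equals $\pi(\partial)\mu=v$. ∎

Choose $F_i$ so that $\mathcal A_i+\mathcal B_iF_i$ is Hurwitz and shares no eigenvalue with $\mathcal A_i$. Then $(F_i,\mathcal A_i)$ is observable. Let $n$ be the largest dimension of $\xi$, let $n_0$ be the largest degree of the $T_j$ and $S_{jl}$, and let $c_1=\max_i(\|\mathcal A_i\|+\|\mathcal B_i\|\|F_i\|)$.

**Lemma III.2 (Intervals of constant sign).** *There is $c_0>0$ such that, for all small $h$, all $i$, and all $\xi_0$, the interval $[0,h]$ contains an interval of length $2c_0h$ on which $|F_ie^{\mathcal A_it}\xi_0|\ge h^n|\xi_0|$.*

*Proof.* Expand $F_ie^{\mathcal A_ih\tau}\xi_0$ to degree $n-1$ in $\tau\in[0,1]$. The remainder is $O(h^n|\xi_0|)$. By observability, some coefficient is at least a fixed multiple of $h^{n-1}|\xi_0|$ in modulus. All norms on polynomials of degree less than $n$ are equivalent. Thus the maximum modulus of the polynomial has a lower bound of the same form, and its derivative is at most a fixed multiple of that maximum. The modulus therefore exceeds half its maximum on an interval of fixed length. ∎

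We now define the controller. For a large integer $k$, set
$$\gamma=e^k,\quad h=\frac k\gamma,\quad \epsilon=\gamma^{-n-5},\quad L=\frac{4\gamma^3}{\epsilon^2},\quad \Gamma=2\gamma\Big(1+\frac{n+6}{c_0}\Big).$$
Notice that $e^{\gamma h}=\gamma$. Constants in $O(\cdot)$ are independent of $k$.

Let $\Lambda(s)=(1+s/\Gamma)^{-k}$. Its impulse response $g$ is nonnegative and has unit integral. Since $\int_0^\infty g(t)e^{\Gamma t/2}dt=2^k$, we have
$$\int_0^\infty g(t)e^{\gamma t}dt\le2^k,\qquad \int_{c_0h}^\infty g(t)e^{\gamma t}dt\le2^ke^{-(\Gamma/2-\gamma)c_0h}\le\epsilon.\tag{9}$$
We apply $\Lambda$ to $(v,w)$ by the amplifying chain
$$\dot z_1=-\Gamma z_1+(v,w),\qquad \dot z_{l+1}=-\Gamma z_{l+1}+\theta\Gamma z_l\quad(l<k),\qquad(\bar v,\bar w)=\Gamma\theta^{1-k}z_k,\tag{10}$$
where $\theta=e^{2n+n_0+14}$. For $k>n_0+1$, these equations express the signals
$$\hat\xi_j=T_j(\partial)\bar w,\qquad a_j=F_j\hat\xi_j,\qquad e_{jl}=S_{jl}(\partial)\bar w$$
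as linear functions of $z_1,\dots,z_k$. We take these linear functions as their definitions. Finally, let
$$\begin{aligned}
\dot\alpha_j&=-\gamma\alpha_j+\psi(L\bar v)-\sum_{l\ne j}\psi(Le_{jl}),\\
\dot q_j&=-\gamma q_j+\phi(\alpha_j+\beta_j),\\
v&=\sum_j\operatorname{sat}(a_j,q_j).
\end{aligned}\tag{11}$$
In task $i$ the biases are $\beta_i=\gamma\beta$ and $\beta_j=-\gamma\beta$ for $j\ne i$, where $\beta\ge2$ is chosen after $k$.

Equations (7), (10), and (11) have the form (6), with $\dim z=O(k)$ and $\dim b_i=O(1)$. The linear functions $L\bar v$, $Le_{jl}$, and $a_j$ have norm $O(L\Gamma^{n_0+1}\theta^{-k})=O(1)$. Hence $\|A_0\|=O(\gamma)$, and $B_0,C_0,E,V$ have norm $O(1)$.

**Theorem III.3 (Global convergence).** *Let $k$ be large, and then let $\beta$ be large. In any task, add to $\dot z$ a continuous disturbance $\sigma(t)$ with entries bounded by one. Every closed-loop trajectory starting with norm at most $R$, where $R\ge\beta$, has norm at most $KR^{1+4c_1/\gamma}$ for all time. The constant $K$ depends only on the plants and $k$.*

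*If $\sigma(t)\to0$, all trajectories converge to the same equilibrium of the undisturbed loop. This equilibrium has $\zeta=0$, $u=0$, and a Hurwitz Jacobian.*

The disturbance will serve in Section IV to assign the linearizations. The main step of the proof shows that the correct gate gains a factor $\gamma$ on the state in each time interval of length $h$, until it no longer saturates.

*Proof.* Fix task $i$ and let $\varrho(t)=1+Re^{-\gamma t/2}$. The letter $K$ and the notation $O_k(\cdot)$ indicate constants that may depend on $k$, but not on $\beta$, $R$, or the trajectory. We call the plant together with (7) and (10) the *linear part*.

*Step 1: filter errors.* With convolutions taken over $[0,t]$, the signals
$$\hat\xi_i-g*\xi,\quad\ \bar v-g*v,\quad\ e_{il},\quad\ e_{ji}-\bar v,\quad\ \dot{\hat\xi}_i-\mathcal A_i\hat\xi_i-\mathcal B_i\bar v\tag{12}$$
are $O_k(\varrho)$. To see this, regard each one as an output of the linear part, augmented by filters computing the convolutions, with free inputs $v$ and $\sigma$. When $\sigma=0$, the identities (8) show that $(\partial+\Gamma)^k$ annihilates this output for every initial state and every smooth $v$. Thus all its observable modes lie at $-\Gamma$, and $v$ does not drive them.

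*Step 2: gates and growth.* Let $j\ne i$. Since $\psi$ is positive and $1$-Lipschitz, the input of $\alpha_j$ is at most $L|\bar v-e_{ji}|$. Hence $\alpha_j\le K\varrho$, and
$$q_j=O_k(\varrho),\qquad \limsup_{t\to\infty}|q_j|\le\phi(K-\gamma\beta).\tag{13}$$
For the correct gate, $\psi(a)\ge|a|$ and $\phi(a)\ge a$ give
$$q_i(t)\ge\beta-K\varrho(t)+L\int_0^t(t-\tau)e^{-\gamma(t-\tau)}|\bar v(\tau)|\,d\tau,\tag{14}$$
where we used $R\ge\beta$ to absorb the transient of the bias.

By (5), (12), and (13), we have $|v(t)|\le\|F_i\|\sup_{[0,t]}|\xi|+KR$. Gronwall's inequality bounds $\xi$ and $v$ by $KRe^{c_1t}$. The remaining states form a cascade of stable filters with Lipschitz inputs, so
$$|(\zeta(t),z(t))|\le KRe^{c_1t}.\tag{15}$$

Let $t_1=2\gamma^{-1}\ln R$. For $t\ge t_1$ we have $\varrho\le2$, and therefore
$$v=\operatorname{sgn}(a_i)\min\{|a_i|,q_i\}+O_k(1),\qquad q_i\ge\beta/2,\tag{16}$$
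if $\beta$ is large. We take $\beta$ so large that each of the finitely many $O_k(1)$ errors used in Step 3 is at most $\epsilon\beta/2$.

*Step 3: the correct gate outgrows the state.* Let $\Xi=|\hat\xi_i|/q_i$. We claim that
$$\Xi(t+h)\le\gamma^{-1}\max\{\Xi(t),1\}\qquad\text{for }t\ge t_1.\tag{17}$$
Fix such a $t$ and let $Q=q_i(t+h)\ge\beta/2$. The function $e^{\gamma\tau}q_i(\tau)$ is increasing, and $q_i\ge-K\varrho$. Together with $|v|\le\sum_j|q_j|$ and (13), this yields
$$|v(\tau)|\le2Qe^{\gamma(t+h-\tau)}\qquad\text{for }0\le\tau\le t+h.\tag{18}$$
By (9) and (12), it follows that $|\bar v|\le2^{k+1}\gamma Q+\epsilon Q\le\gamma^2Q$ on $[t,t+h]$.

The final part of this interval, of length $\epsilon/(2\gamma^2)$, thus contributes at most $\epsilon Q/2$ to the integral of $|\bar v|$. On the remaining part, $L$ times the kernel of (14) at time $t+h$ is at least $L\epsilon/(2\gamma^3)=2/\epsilon$. Consequently,
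$$\int_t^{t+h}|\bar v|\le\epsilon Q.\tag{19}$$
The last signal in (12) now shows that $\hat\xi_i$ is close to a free response:
$$\hat\xi_i(t+\tau)=e^{\mathcal A_i\tau}\hat\xi_i(t)+O(\epsilon Q)\qquad\text{for }0\le\tau\le h.\tag{20}$$

Suppose that $q_i(t)$ and $|\hat\xi_i(t)|$ both exceed $\gamma^{-2}Q$. Then $q_i\ge\gamma^{-3}Q$ on $[t,t+h]$. By Lemma III.2 and (20), there is a subinterval $I$ of length $2c_0h$ on which
$$|a_i|\ge h^n\gamma^{-2}Q-O(\epsilon Q)\ge2\gamma^{-n-3}Q.$$
By (16), $v$ has constant sign on $I$, and $|v|\ge\gamma^{-n-3}Q$ there. At any time in the second half of $I$, split $g*v$ at lag $c_0h$, and bound the older part by (9) and (18). This gives
$$|\bar v|\ge(1-\epsilon)\gamma^{-n-3}Q-2\gamma\epsilon Q-\epsilon Q\ge\tfrac12\gamma^{-n-3}Q.$$
Hence $\int_I|\bar v|\ge\frac12c_0\gamma^{-n-4}Q$, which contradicts (19) for large $k$.

We conclude that $\min\{q_i(t),|\hat\xi_i(t)|\}\le\gamma^{-2}Q$. Equivalently, $|\hat\xi_i(t)|\le\gamma^{-2}Q\max\{\Xi(t),1\}$. Substituting this in (20) with $\tau=h$ proves (17).

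*Step 4: the peak.* For $\gamma\ge2c_1$, estimate (15) gives $\Xi\le KR^2$ on $[t_1,t_1+h]$. Since $\gamma^{-1}=e^{-\gamma h}$, iterating (17) yields $\Xi\le1/\gamma$ for all
$$t\ge t_2:=4\gamma^{-1}\ln R+K.$$
From then on $|a_i|\le q_i$, so $v=a_i+O_k(1)$.

With $v=a_i$ the linear part is Hurwitz. Indeed, its characteristic polynomial is a power of $s+\Gamma$ times
$$\det(sI-\mathcal A_i-\mathcal B_iF_i)\,\Big[1-(\Lambda(s)-1)F_i(sI-\mathcal A_i-\mathcal B_iF_i)^{-1}\mathcal B_i\Big].$$
On the closed right half-plane $|\Lambda(s)-1|\le k|s|/\Gamma$, so the bracket has no zero there for large $k$. After $t_2$ the linear part is thus a stable system with input $O_k(1)$. Evaluating (15) at $t_2$ gives the stated bound, first for the linear part and then for $\alpha$ and $q$.

*Step 5: convergence.* The linear part eventually remains in a ball whose radius is independent of $\beta$. By (13), (16), and the derivative limits stated after (5), we eventually have
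$$|v-a_i|\le\delta(\beta)\sum_j|a_j|,\qquad\text{where }\delta(\beta)\to0\text{ as }\beta\to\infty.$$
For large $\beta$ and $\sigma\to0$, a quadratic Lyapunov function shows that the linear part tends to zero. Then $\alpha$ and $q$ tend to constants that do not depend on the trajectory.

Since $\operatorname{sat}(0,q)=0$, the Jacobian at this equilibrium is block triangular. One block is an $O_k(\delta(\beta))$ perturbation of the Hurwitz matrix of Step 4, and the other eigenvalues equal $-\gamma$. ∎

## IV. Bounds on the global multi-task control problem

### A. Upper bound

Let $\Sigma_i^{\rm D}$ be any strictly proper linear controller that internally stabilizes plant $i$. We use the same symbol for its transfer matrix.

**Theorem IV.1 (Upper bound of (3)).** *There is a constant $c$, depending only on the plants and the $\Sigma_i^{\rm D}$, such that for every $\omega\ge c$ some globally stabilizing controller (2) of size at most $\omega$ satisfies*
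$$N\le c\ln\omega,\qquad \kappa\le1+\frac c\omega,\qquad \sum_{i=1}^M\|\Sigma_i^{\rm D}-\Sigma_i^{\rm L}\|_2^2\le\frac c\omega.$$

The last sum is the $\mathcal H_2$ cost of [1]. Thus that cost can be made arbitrarily small by networks that are also globally stabilizing, with no compatibility assumption among the plants. The proof adds to the controller of Section III a bounded Youla term, which the bias switches on.

*Proof.* Let $\Theta_j=\lim_{s\to\infty}s\Sigma_j^{\rm D}(s)$ and
$$\Sigma_j=\Sigma_j^{\rm D}+\frac{\Theta_y-\Theta_j}{s+\gamma}.$$
The added term has $\mathcal H_\infty$ norm $O(1/\gamma)$ and squared $\mathcal H_2$ norm $O(1/\gamma)$. Hence $\Sigma_j$ stabilizes plant $j$ for large $k$, and it suffices to achieve $\Sigma_j^{\rm L}=\Sigma_j$.

For each $j$, choose $H_j$ with $A_j-H_jC_j$ Hurwitz and add the observer
$$\dot{\hat\zeta}_j=A_j\hat\zeta_j+B_ju+H_jr_j,\qquad r_j=y-C_j\hat\zeta_j.\tag{21}$$
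If we impose $u=\Sigma_jy$ in (21) and regard $r_j$ as the input, we obtain a stable system $u=G_j^ur_j$, $y=G_j^yr_j$. Its state matrix has norm $O(\gamma)$, and its other matrices have norm $O(1)$. As $s\to\infty$, we have $G_j^y\to I$ and $sG_j^u\to\Theta_y$.

Write the controller of Section III as (6). The matrix $C_0$ is a coordinate projection, and $C_0B_0=\Theta_y$. Let $J_j$ be the Jacobian of (6) with respect to $z$ at the equilibrium of task $j$, so that $\|J_j\|=O(\gamma)$. Define
$$Z_j=C_0^\top G_j^u+\frac{(I-C_0^\top C_0)B_0}{s+1},\qquad \mathcal Q_j=(sI-J_j)Z_j-B_0G_j^y.$$
The filter $\mathcal Q_j$ is stable, and it is strictly proper because $sZ_j\to B_0$. It has a realization of order $O(1)$ with input matrix of norm $O(1)$ and state and output matrices of norm $O(\gamma)$. Add these filters to the controller, and add to $\dot z$ the term
$$\sigma=\sum_j\operatorname{sat}\Big(\frac{\mathcal Q_jr_j}{\tanh(1/2)},\,\delta_{ij}\Big).$$
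Here $\operatorname{sat}$ acts entrywise, and the Kronecker symbol $\delta_{ij}$ is a bias in task $i$.

The terms with $j\ne i$ vanish, so the entries of $\sigma$ are bounded by one. The error $\zeta-\hat\zeta_i$ obeys an autonomous stable equation, so $\sigma\to0$. Theorem III.3 therefore applies. The added states are stable filters of $(u,y)$ and obey a peak bound with the same exponent. In error coordinates they enter the Jacobian through stable diagonal blocks of a block triangular matrix.

The linearized controller in task $i$ obeys (21), $u=C_0z$, and $(sI-J_i)z=B_0y+\mathcal Q_ir_i$. These equations are solved by $r_i=(G_i^y)^{-1}y$ and $z=Z_ir_i$. Hence $\Sigma_i^{\rm L}=G_i^u(G_i^y)^{-1}=\Sigma_i$.

Theorem II.1 now gives a network with $N=O(k)$, size $O(e^k)$, and $\kappa\le1+4c_1e^{-k}$. Take the largest $k$ for which the bound on the size does not exceed $\omega$. ∎

### B. Lower bounds

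Let $f_i$ be the closed-loop vector field of task $i$. Let $f_i^\infty$ be obtained from it by replacing $\Phi(Wx+d_i)$ with the entrywise positive part $(Wx)^+$. Then $f_i^\infty$ is positively homogeneous, and
$$|f_i-f_i^\infty|\le|d_i|+\sqrt N\ln2.\tag{22}$$
Both lower bounds rest on the following lemma.

**Lemma IV.2 (A growing ray).** *If two plants have a conflict at $\lambda_0$, then for all $N,W,B,C$ there are a task $i$, a number $\lambda\ge\lambda_0$, and a unit vector $\chi_0$ with $f_i^\infty(\chi_0)=\lambda\chi_0$.*

*Proof.* Consider the positively homogeneous maps of $\mathbb R^{m+N}$ given by
$$\mathcal E_i^\lambda(\eta,x)=\big(U_i(\lambda)\eta-Cx,\ \ (\lambda+1)x-(Wx)^+-BY_i(\lambda)\eta\big).$$
Suppose that, for all $i$ and all $\lambda\ge\lambda_0$, they vanish only at the origin. Their Brouwer degrees on the unit ball are then independent of $\lambda$.

For large $\lambda$ we have $\det U_i(\lambda)>0$. Substitute $u=U_i(\lambda)\eta$ and divide the second component by $\lambda+1$. As $\lambda\to\infty$, the resulting map tends to $(u-Cx,x)$ uniformly on the ball. All the degrees therefore equal $1$. However, (4) gives $\mathcal E_i^{\lambda_0}(\eta,x)=\mathcal E_j^{\lambda_0}(G\eta,x)$, so these two degrees have opposite signs. This is a contradiction.

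Hence $\mathcal E_i^\lambda(\eta,x)=0$ for some $i$, some $\lambda\ge\lambda_0$, and some $(\eta,x)\ne0$. By observability, $X_i(s)=(sI-A_i)^{-1}B_iU_i(s)$ is polynomial. The vector $\chi_0=(X_i(\lambda)\eta,x)$ satisfies $f_i^\infty(\chi_0)=\lambda\chi_0$. If it were zero, then $U_i(\lambda)\eta=0$ and $Y_i(\lambda)\eta=0$, and coprimeness would force $\eta=0$ as well. We can thus normalize it. ∎

**Theorem IV.3 (Lower bound of (3)).** *Suppose that two plants have a conflict at $\lambda_0>0$, and let $c_2=2+\max_i(\|A_i\|+\|B_i\|+\|C_i\|)$. Every controller (2) of size at most $\omega$, where $\omega\ge1$, satisfies*
$$\kappa\ge1+\frac{\lambda_0}{c_2\,\omega}.$$
*Consequently, $\kappa^*(\omega)=1+\Theta(1/\omega)$ as $\omega\to\infty$, and no controller (2) makes all tasks globally exponentially stable.*

The bound involves neither $N$ nor the biases. In contrast, each plant alone admits a linear controller, which (2) realizes exactly by Theorem II.1 and which has exponent one. The excess is thus the price of sharing the weights.

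*Proof.* Each $f_i$ is Lipschitz with constant $\ell=c_2\omega$. Take $i,\lambda,\chi_0$ from Lemma IV.2, and let $b_0$ be the right-hand side of (22). The curve $Re^{\lambda t}\chi_0$ is a trajectory of $f_i^\infty$. By Gronwall's inequality, the trajectory of $f_i$ from $R\chi_0$ satisfies
$$|\chi(t)-Re^{\lambda t}\chi_0|\le b_0e^{\ell t}/\ell.$$
At $t=\ell^{-1}\ln R$ this gives $\mathcal P(R)\ge R^{1+\lambda/\ell}-b_0R/\ell$. The matching upper bound is Theorem IV.1. ∎

The controller of Section III relies on the exact cancellations (8). Our last result shows that exact relations among the weights cannot be avoided.

**Theorem IV.4 (Generic divergence).** *Suppose that two plants have a conflict at $\lambda_0>0$, and fix $N$. For all $(W,B,C)$ outside a proper algebraic set, there are a task $i$ and a constant $K$ with the following property. For every bias $d_i$, some trajectory with $|\chi(0)|\le K(1+|d_i|)$ satisfies*
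$$\limsup_{t\to\infty}e^{-\lambda_0t}|\chi(t)|>0.$$

In particular, adding to any weights a random perturbation that has a density yields, almost surely, a network that is not globally stabilizing for any choice of biases.

*Proof.* Call the weights *exceptional* if some $\mathcal E_i^\lambda$ with $\lambda>0$ has a zero $(\eta,x)$ with $x\ne0$ and $(Wx)_l=0$ for some $l$. We bound the dimension of this semialgebraic set in two cases.

If $Y_i(\lambda)\eta\ne0$, the triple $(\lambda,\eta,x)$ with $|(\eta,x)|=1$ ranges over a set of dimension at most $m+N$. Each triple imposes one linear condition on $W$, then $N$ independent conditions on $B$, and $m$ on $C$.

If $Y_i(\lambda)\eta=0$, then $(\lambda+1)x=(Wx)^+$, so $l$ lies outside the support $\mathcal S$ of $x$. The pair $(\lambda,x)$ with $|x|=1$ ranges over a set of dimension $|\mathcal S|$. Each pair prescribes $|\mathcal S|+1$ entries of $Wx$.

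In both cases the conditions outnumber the parameters. The exceptional set thus has positive codimension, and so lies in a proper algebraic set [16].

Now let the weights be nonexceptional, and take $\chi_0=(\zeta_0,x_0)$ from the proof of Lemma IV.2. If $x_0=0$, then $A_i\zeta_0=\lambda\zeta_0$ and $BC_i\zeta_0=0$. The trajectories from $0$ and from $\chi_0$ then differ by $e^{\lambda t}\chi_0$, and one of them has the required growth.

Otherwise no entry of $Wx_0$ vanishes. Let $\Delta$ be the diagonal zero-one matrix that marks its positive entries. Write
$$f_i(\chi)=J\chi+(0,\Delta d_i)+\rho(\chi),\qquad\rho(\chi)=\big(0,\ \Phi(Wx+d_i)-\Delta(Wx+d_i)\big),$$
where the matrix $J$ satisfies $J\chi_0=\lambda\chi_0$. The equation $\dot{\bar\chi}=J\bar\chi+(0,\Delta d_i)$ has a solution $\bar\chi(t)$ that is polynomial in $t$ and linear in $d_i$. We seek a trajectory of the form
$$\chi(t)=Re^{\lambda t}\chi_0+\bar\chi(t)+\delta(t),\qquad\sup_{t\ge0}|\delta(t)|\le1.$$
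Let $R$ be a large multiple of $1+|d_i|$. Along any such curve, the entries of $Wx+d_i$ have the signs of those of $Wx_0$ and modulus at least $c'Re^{\lambda t}$, for a constant $c'>0$. Hence $\rho$ and its Jacobian are at most a constant times $\exp(-c'Re^{\lambda t})$ there.

For a large enough multiple, which does not depend on $d_i$, the Lyapunov–Perron map
$$\delta\mapsto-\int_t^\infty e^{J(t-\tau)}\rho(\chi(\tau))\,d\tau$$
is therefore a contraction of the unit ball of bounded continuous functions. Its fixed point gives the required trajectory. ∎

## V. Conclusion and future work

Changing only the bias suffices to globally stabilize any finite set of distinct minimal linear plants, while approximating prescribed stabilizing controllers near the equilibria. When two plants have a conflict, the best overshoot exponent with weights of norm $\omega$ is $1+\Theta(1/\omega)$, and global stability requires nongeneric weights.

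Three questions remain open. We have not determined the best constant in the exponent. We do not know whether the optimal order can be reached with a number of neurons independent of $\omega$. Finally, our lower bound concerns the joint state of plant and controller, and we do not know whether the overshoot can be confined to the controller.
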